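\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Process Prediction under Gaussian Input Error:
Which Covariance Functions Give Improvement for Every Design?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the covariance functions for which small Gaussian input error lowers
the mean squared error of kriging adjusted for location error (KALE) for every
design and every unobserved target. \citet{rahman2026} showed that the
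one-dimensional exponential covariance has this property, and we ask whether
any other does. When the input-error variances may differ between observations,
none does: under mild regularity, the property characterizes the exponential
covariance among stationary covariance functions in all dimensions. When the
variances are equal, the property still forces dimension one and excludes every
other Mat\'ern covariance, but it holds for an infinite-dimensional family.
With additive observation noise, we determine exactly which CARMA(2,1)
covariances have it. For example, a mixture of the Mat\'ern-$1/2$ and
Mat\'ern-$3/2$ covariances with a common decay rate has the property if and only
if the smoother component has weight at most $2/\{3+\sqrt{9-8/(1+\eta)}\}$,
where $\eta$ is the noise-to-signal variance ratio.
\end{abstract}

\section{Introduction}

Gaussian process (GP) regression predicts an unknown function from its values
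at finitely many inputs, and the choice of covariance function governs how the
predictor behaves \citep{stein1999,rasmussen2006}. The recorded inputs are often
inexact, as when coordinates are rounded or a sampling clock jitters. The best
linear predictor must then be built from covariances averaged over the input
errors. This predictor is known as kriging adjusted for location error (KALE)
\citep{gabrosek2002,cressie2003}. Its large-sample mean squared error (MSE) was
analyzed by \citet{wang2022}, and other treatments of uncertain inputs include
\citet{fanshawe2011} and \citet{mchutchon2011}.

Input error does not always make prediction worse. For one observation and a
squared-exponential covariance, \citet{cervone2015} showed that it can lower
the MSE exactly when the target is far enough away. \citet{rahman2026} computed
the derivative of the MSE at zero input-error variance for any finite design.
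They deduced sufficient distance conditions for the squared-exponential
covariance, and found that the one-dimensional exponential covariance needs no
such condition. There, small independent and identically distributed (iid)
errors help for every set of distinct inputs and every target outside it.

The last result is a property of the covariance function alone, so it is natural
to ask for a converse. The exponential covariance is characterized by the Markov
property \citep{doob1942}, and the proof of \citet{rahman2026} rests on an
exact cancellation that is special to it. One might therefore expect it to be
the only example. To our knowledge, this question has not been considered.

In this article, we show that the answer depends on whether the input-error
variances are equal. We first prove that the exponential covariance is the only
example when arbitrary unequal variances are allowed
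(Theorem~\ref{thm:rigid}). For equal variances, we give necessary conditions
and a sufficient condition (Theorem~\ref{thm:equal}). These conditions meet
for second-order continuous-time autoregressive moving average (CARMA(2,1))
covariances with observation noise, giving an exact classification with
non-exponential members (Proposition~\ref{prop:carma}). Near the exponential
covariance, we show that the property is governed by an inequality in two
variables and holds for an infinite-dimensional family
(Proposition~\ref{prop:perturb}). Finally, we compute the sharp threshold for a
mixture of two Mat\'ern covariances.

\section{Preliminaries}

\subsection{Notation}

Matrices and weight vectors are set in bold, $[n]=\{1,\dots,n\}$, and $\nabla^2$
is the Laplacian. The unit point mass at $s$ is $\delta_s$. For a finitely
supported signed measure $\nu=\sum_i\nu_i\delta_{s_i}$ and a function $F$, we
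write
\[
\ip{\nu}{F}=\sum_i\nu_iF(s_i),\qquad (F*\nu)(x)=\sum_i\nu_iF(x-s_i).
\]
On the real line, $\widehat F(\omega)=\int e^{-i\omega r}F(r)\,dr$. For $a>0$,
let $L_a=a^2-d^2/dr^2$ and $G_a(r)=e^{-a|r|}/(2a)$. Then $L_aG_a=\delta_0$ and
$\widehat G_a(\omega)=1/(\omega^2+a^2)$.

\subsection{Kriging adjusted for input error}

Let $f$ be a centered stationary GP on $\mathbb R^p$ with
$\operatorname{Cov}\{f(s),f(t)\}=c(s-t)$, scaled so that $c(0)=1$. We do not
assume isotropy. The observations are
\[
y_i=f(s_i+U_i)+\epsilon_i,\qquad
U_i\sim N_p(\mathbf 0,\rho_i\sigma_u^2\mathbf I_p),\qquad i\in[n],
\]
where $\epsilon_i$ has mean zero and variance $\eta\ge0$, and $f$ and all the
errors are independent. The numbers $\rho_i>0$ are known relative variances,
and $\rho_i\equiv1$ is the iid case. The KALE predictor of $f(s^*)$ has MSE
\begin{equation}\label{eq:mse}
M(\sigma_u^2)=1-\mathbf k^*(\sigma_u^2)^\top
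\{\mathbf K(\sigma_u^2)+\eta\mathbf I_n\}^{-1}\mathbf k^*(\sigma_u^2),
\end{equation}
where $[\mathbf K(\sigma_u^2)]_{ij}=\mathbb E\,c(s_i+U_i-s_j-U_j)$ and
$[\mathbf k^*(\sigma_u^2)]_i=\mathbb E\,c(s_i+U_i-s^*)$. We omit the argument
when $\sigma_u^2=0$. The exact-input kriging weights and their associated
measures are
\[
\boldsymbol\alpha=(\mathbf K+\eta\mathbf I_n)^{-1}\mathbf k^*,\qquad
\alpha=\sum_i\alpha_i\delta_{s_i},\qquad w=\delta_{s^*}-\alpha .
\]
In this notation, the kriging equations are
\begin{equation}\label{eq:krig}
(c*w)(s_i)=\eta\alpha_i,\qquad i\in[n].
\end{equation}
The \emph{noise-free weights} are those obtained with $\eta=0$.

\subsection{Universal improvement}

A \emph{configuration} is a set $S=\{s_1,\dots,s_n\}$ of $n\ge1$ distinct inputs
together with a target $s^*\notin S$. It shows \emph{local improvement} if
$M(\sigma_u^2)<M(0)$ for all sufficiently small $\sigma_u^2>0$.

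\begin{definition}[Universally improving covariance functions]
Fix $\eta\ge0$. The covariance $c$ is \emph{universally improving} if every
configuration shows local improvement when $\rho_i\equiv1$. It is
\emph{strongly universally improving} if every configuration shows local
improvement for every choice of $\rho_1,\dots,\rho_n>0$.
\end{definition}

\section{Main results}

We work throughout under two assumptions.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item The function $c$ is continuous and strictly positive definite, and
$c(h)\to0$ as $\|h\|_2\to\infty$.
\item The function $c$ is twice continuously differentiable away from the
origin. If $p=1$, the limit $\beta=\lim_{r\downarrow0}c''(r)$ exists in
$[-\infty,\infty]$.
\end{enumerate}
Both hold for all Mat\'ern and powered exponential covariances.

\begin{theorem}[Characterization of the exponential covariance]\label{thm:rigid}
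Fix $\eta\ge0$. Then $c$ is strongly universally improving if and only if $p=1$
and $c(r)=e^{-|r|/\ell}$ for some $\ell>0$.
\end{theorem}

The result for equal variances needs more notation. For $p=1$, put
$\theta=-c'(0+)$. When $\beta$ is finite, $c''$ denotes the pointwise second
derivative, extended continuously by $c''(0)=\beta$. It carries no point mass at
zero. For a configuration, define
\begin{equation}\label{eq:Gamma}
\Gamma(S,s^*)=\ip{\alpha}{c''*w},\qquad
\text{with $\alpha$ the noise-free weights.}
\end{equation}
Thus $\Gamma$ does not depend on $\eta$. For $\eta>0$, also define
\[
m=c''+\frac{\beta}{\eta}\,c .
\]

\begin{theorem}[Equal input-error variances]\label{thm:equal}
Fix $\eta\ge0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $c$ is universally improving, then $p=1$. Moreover, $c$ is
nonnegative, nonincreasing and convex on $[0,\infty)$, with $0<\theta<\infty$
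and $0\le\beta<\infty$.
\item If $c$ is universally improving and $\eta>0$, then $\Gamma\ge0$ for every
configuration, and $c''\ge\beta c$. If $c''$ has a right derivative $c'''(0+)$
at zero, then also
\begin{equation}\label{eq:third}
\eta\,c'''(0+)\le\beta\theta,\qquad\text{that is,}\qquad m'(0+)\le0 .
\end{equation}
\item Suppose that $p=1$, $\eta>0$, $c>0$, $\beta$ is finite, and $m$ is
strictly positive definite. Then $c$ is universally improving if and only if
$\Gamma\ge0$ for every configuration.
\end{enumerate}
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:rigid} and~\ref{thm:equal}}

We use four lemmas. The first is Theorem~1 of \citet{rahman2026}, with the
contribution of each observation kept separate.

\begin{lemma}[First-order coefficients]\label{lem:first}
For every configuration, $M'(0)=-\sum_i\rho_i\Lambda_i$, where
\[
\Lambda_i=\alpha_i\Bigl\{\nabla^2c(s_i-s^*)
-\sum_{j\ne i}\alpha_j\nabla^2c(s_i-s_j)\Bigr\}.
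\]
\end{lemma}

\begin{proof}
For $h\ne0$ and a standard normal vector $Z$,
\[
\mathbb E\,c(h+\sigma Z)=c(h)+\tfrac12\sigma^2\nabla^2c(h)+o(\sigma^2).
\]
This is Lemma~1 of \citet{rahman2026}, whose proof uses only that $c$ is bounded
and twice continuously differentiable near $h$. Hence
$[\mathbf k^{*\prime}(0)]_i=\frac12\rho_i\nabla^2c(s_i-s^*)$ and
$[\mathbf K'(0)]_{ij}=\frac12(\rho_i+\rho_j)\nabla^2c(s_i-s_j)$ for $i\ne j$,
while $[\mathbf K'(0)]_{ii}=0$. Differentiating \eqref{eq:mse} gives
$M'(0)=-2\boldsymbol\alpha^\top\mathbf k^{*\prime}(0)
+\boldsymbol\alpha^\top\mathbf K'(0)\boldsymbol\alpha$, as claimed.
\end{proof}

Write $\Lambda=\sum_i\Lambda_i$. Universal improvement implies $\Lambda\ge0$ for
every configuration, and it follows from $\Lambda>0$ for every configuration.
Strong universal improvement implies $\Lambda_i\ge0$ for each $i$, by letting
the other $\rho_j$ tend to zero. When $p=1$ and $\beta$ is finite,
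\begin{equation}\label{eq:Li}
\Lambda_i=\alpha_i\{(c''*w)(s_i)+\beta\alpha_i\}.
\end{equation}

\begin{lemma}[One and two observations]\label{lem:shape}
If $\Lambda\ge0$ for every configuration with $n\le2$, then the conclusions of
Theorem~\ref{thm:equal}(i) hold.
\end{lemma}

\begin{proof}
The case $n=1$ gives $c\,\nabla^2c\ge0$ away from the origin.

Suppose $p\ge2$, and choose $R>0$ with $c>0$ on $\{\|h\|_2\le R\}$. Let
$\Psi(h)=\log\|h\|_2$ if $p=2$, and $\Psi(h)=-\|h\|_2^{2-p}$ otherwise. For
$\varepsilon>0$, the function $c+\varepsilon\Psi$ is subharmonic on the
punctured ball and tends to $-\infty$ at the center. Its maximum is therefore
attained on the boundary sphere. Letting $\varepsilon\downarrow0$ and then
$h\to0$ gives $1\le\max_{\|h\|_2=R}c(h)$. This contradicts strict positive
definiteness, so $p=1$.

On $(0,\infty)$ we have $(c^2)''=2(c')^2+2cc''\ge0$. Since $c^2$ is convex and
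tends to zero, it is nonincreasing. Thus $c$ is positive up to its first zero,
if there is one, and vanishes afterwards. It follows that $c$ is nonnegative,
nonincreasing and convex, with $\theta\in(0,\infty]$ and $\beta\in[0,\infty]$.

Suppose $\beta=\infty$. Take the target $0$ and the inputs $x$ and $x+h$, where
$x,h>0$ and $c(x)>0$. Then
\[
\alpha_1+\alpha_2=\frac{c(x)+c(x+h)}{1+\eta+c(h)},\qquad
\alpha_1-\alpha_2=\frac{c(x)-c(x+h)}{1+\eta-c(h)}.
\]
As $h\downarrow0$, the sum tends to $2c(x)/(2+\eta)$. If $\eta>0$ or
$\theta=\infty$, the difference tends to zero. If $\eta=0$ and $\theta<\infty$,
it tends to $|c'(x)|/\theta$. In that case $(\log c)''=c''/c-(c'/c)^2$ is
positive near zero, so we may choose $x$ with $|c'(x)|/\theta<c(x)$. In every
case, both weights have positive limits. Hence
\[
\Lambda=\alpha_1c''(x)+\alpha_2c''(x+h)-2\alpha_1\alpha_2c''(h)
\longrightarrow-\infty,
\]
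a contradiction. So $\beta$ is finite, and then so is $\theta$.
\end{proof}

The next lemma removes the observation noise at chosen sites by placing many
inputs close together.

\begin{lemma}[Replicated sites]\label{lem:rep}
Let $p=1$, $\eta>0$, and let $\beta$ be finite. Take distinct sites
$x_1,\dots,x_J$, any target $s^*\in\mathbb R$, and
$N_j\in\{1,2,\dots\}\cup\{\infty\}$. With $\mathbf K$ and $\mathbf k^*$ formed
from these sites, set
\[
\bar{\boldsymbol\alpha}=\{\mathbf K+\operatorname{diag}(\eta/N_j)\}^{-1}\mathbf k^*,
\qquad \bar w=\delta_{s^*}-\bar\alpha,\qquad
\bar\Lambda_j=\bar\alpha_j\,(m*\bar w)(x_j).
\]
If $c$ is universally improving, then $\sum_j\bar\Lambda_j\ge0$. If $c$ is
strongly universally improving, then $\bar\Lambda_j\ge0$ for each $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:krig} and \eqref{eq:Li}, every configuration satisfies
\begin{equation}\label{eq:Lm}
\Lambda_i=\alpha_i\,(m*w)(s_i).
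\end{equation}
The right side is continuous in $(s_1,\dots,s_n,s^*)$ on all of
$\mathbb R^{n+1}$, because $m$ is continuous and $\mathbf K+\eta\mathbf I_n$ is
always invertible. Its sign constraints therefore persist when points coincide.
If $x_j$ is repeated $N_j<\infty$ times, then \eqref{eq:krig} is solved by
giving each copy the weight $\bar\alpha_j/N_j$. Summing \eqref{eq:Lm} over these
copies gives $\bar\Lambda_j$. Infinite $N_j$ are obtained as limits, since the
covariance matrix of the distinct sites is invertible.
\end{proof}

In the opposite direction, noisy kriging weights are averages of noise-free
ones. This follows from an identity of \citet[Theorem~1]{mutny2020} and
\citet[Theorem~1]{fanuel2021}. We include a short proof.

\begin{lemma}[Averaging over subdesigns]\label{lem:dpp}
Fix a configuration and $\eta>0$. For $A\subseteq S$, let $\alpha^A$ be the
noise-free weights based on the inputs in $A$, with $\alpha^\emptyset=0$. Choose
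$A$ at random with probability
$\eta^{n-|A|}\det\mathbf K_A/\det(\mathbf K+\eta\mathbf I_n)$, where
$\mathbf K_A$ is the principal submatrix and $\det\mathbf K_\emptyset=1$. Then
$\mathbb E\,\alpha^A=\alpha$.
\end{lemma}

\begin{proof}
The identity $\det(\mathbf K+\eta\mathbf I_n)=\sum_A\eta^{n-|A|}\det\mathbf K_A$
holds for every square matrix. Differentiating it in each entry shows that
$(\mathbf K+\eta\mathbf I_n)^{-1}$ is the expectation of $\mathbf K_A^{-1}$
padded with zeros. Now multiply by $\mathbf k^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If $c(r)=e^{-|r|/\ell}$, then $c''=c/\ell^2$. Equations \eqref{eq:krig} and
\eqref{eq:Li} give $\Lambda_i=(1+\eta)\alpha_i^2/\ell^2$, which is the
cancellation found by \citet{rahman2026}. Since $\boldsymbol\alpha\ne\mathbf 0$,
we have $M'(0)<0$ for all positive $\rho_i$.

Conversely, let $c$ be strongly universally improving. By
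Lemma~\ref{lem:shape}, $p=1$ and
\begin{equation}\label{eq:taylor}
c(h)=1-\theta h+\tfrac12\beta h^2+o(h^2),\qquad h\downarrow0,
\end{equation}
with $\theta>0$ and $\beta\ge0$. Fix a target $x>0$, and take the sites $-h,0,h$
with $0<h<x$. Let $\alpha_0$ be the noise-free weight of the middle site, and
let $\alpha_{\rm out}$ be the sum of the other two. We claim that
\begin{equation}\label{eq:middle}
\alpha_0\{c''(x)-\alpha_{\rm out}c''(h)\}\ge0 .
\end{equation}
If $\eta=0$, the left side is the coefficient $\Lambda_i$ of the middle site. If
$\eta>0$, apply Lemma~\ref{lem:rep} with every $N_j=\infty$. Then $c*\bar w$
vanishes at the sites, so $\alpha_0(c''*\bar w)(0)\ge0$. Adding
$\beta\alpha_0^2\ge0$ gives \eqref{eq:middle}.

The middle kriging equation and the sum of the two outer ones are
\[
\alpha_0+c(h)\alpha_{\rm out}=c(x),\qquad
2c(h)\alpha_0+\{1+c(2h)\}\alpha_{\rm out}=c(x-h)+c(x+h).
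\]
Put $\Delta=c''(x)-\beta c(x)$. Solving and using \eqref{eq:taylor}, we obtain
\[
\alpha_0=\frac{c(x)\{1+c(2h)\}-c(h)\{c(x-h)+c(x+h)\}}{1+c(2h)-2c(h)^2}
=\frac{-\Delta h^2+o(h^2)}{2\theta h+o(h)},
\]
and $\alpha_{\rm out}\to c(x)$. The left side of \eqref{eq:middle} is therefore
\[
-\frac{\Delta^2}{2\theta}\,h+o(h),
\]
which forces $\Delta=0$. As $x$ was arbitrary, $c''=\beta c$ on $(0,\infty)$.
Since $c(0)=1$ and $c$ tends to zero, we conclude that $\beta>0$ and
$c(r)=e^{-\sqrt\beta|r|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Part (i) follows from Lemma~\ref{lem:shape}.

For part (ii), Lemma~\ref{lem:rep} with every $N_j=\infty$ gives $\Gamma\ge0$.
For one input at distance $r$ from the target,
$\Gamma=c(r)\{c''(r)-\beta c(r)\}$. Together with part (i), this gives
$c''\ge\beta c$.

To prove \eqref{eq:third}, fix $x>0$ and put
\[
\zeta=\frac{c(x)}{1+c(2x)},\qquad
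w^0=\delta_0-\zeta(\delta_{-x}+\delta_x).
\]
Then $(c*w^0)(\pm x)=0$, and $V=(c*w^0)(0)=\ip{w^0}{c*w^0}$ is positive. Apply
Lemma~\ref{lem:rep} with the target $0$, the sites $-x,0,x$, and the
multiplicities $\infty,N,\infty$. Substitution in the equations for
$\bar{\boldsymbol\alpha}$ shows that $\bar w=\vartheta w^0$, where
$\vartheta=\eta/(\eta+NV)$. Hence
\[
0\le\ip{\delta_0-\bar w}{m*\bar w}
=\vartheta\,(m*w^0)(0)-\vartheta^2\ip{w^0}{m*w^0}.
\]
Dividing by $\vartheta$ and letting $N\to\infty$ gives $m(0)\ge2\zeta m(x)$. By
\eqref{eq:taylor}, $2\zeta=1+O(x^2)$ as $x\downarrow0$. So
$m(x)-m(0)\le O(x^2)$, which proves \eqref{eq:third}.

In part (iii), only sufficiency remains. Let
$Q(\nu)=\ip{\nu}{m*(\delta_{s^*}-\nu)}$. By \eqref{eq:Lm},
$\Lambda=Q(\alpha)$. The noise-free kriging equations give
$Q(\alpha^A)=\Gamma(A,s^*)$, with $\Gamma(\emptyset,s^*)=0$. Since $Q$ is
quadratic, Lemma~\ref{lem:dpp} yields
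\[
\Lambda=\mathbb E\,\Gamma(A,s^*)
+\mathbb E\,\ip{\alpha^A-\alpha}{m*(\alpha^A-\alpha)}.
\]
The first term is nonnegative. The second is positive, because $m$ is strictly
positive definite, $A=\emptyset$ has positive probability, and $c>0$ implies
$\alpha\ne0$.
\end{proof}

\section{Covariance-specific conditions for universal improvement}

In view of Theorem~\ref{thm:equal}(i), we take $p=1$ from now on.

\subsection{Standard families}

Within several commonly used families, the exponential covariance is the only
example even when the variances are equal.

\begin{corollary}\label{cor:standard}
For any $\eta\ge0$, a Mat\'ern or powered exponential covariance is universally
improving only if it is exponential. For $\eta>0$, the same holds for the
completely monotone covariances $c(r)=\mathbb E\,e^{-X|r|}$, where $X$ is a
positive random variable.
\end{corollary}

\begin{proof}
The non-exponential members of the first two families have $\theta=0$ or
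$\theta=\infty$. In the third family, Theorem~\ref{thm:equal} requires
$\beta=\mathbb EX^2<\infty$ and
$0\le c''(r)-\beta c(r)=\operatorname{Cov}(X^2,e^{-Xr})$ for $r>0$. This
covariance is negative unless $X$ is constant.
\end{proof}

\subsection{CARMA(2,1) covariances}

Theorem~\ref{thm:rigid} and Corollary~\ref{cor:standard} might suggest that
there are no other examples. In fact they appear as soon as the first-order
equation $c'=-c/\ell$ is replaced by one of second order. Consider
\begin{equation}\label{eq:ode}
c''+a_1c'+a_2c=0\ \text{ on }(0,\infty),\qquad c(0)=1,\qquad c'(0+)=-\theta,
\end{equation}
where $a_1,a_2>0$ and $0\le\theta\le a_1$. Equivalently,
\begin{equation}\label{eq:spec}
\widehat c(\omega)=
\frac{2\{\theta\omega^2+a_2(a_1-\theta)\}}{(a_2-\omega^2)^2+a_1^2\omega^2}.
\end{equation}
These are the correlation functions of the stationary CARMA(2,1) processes
\citep{brockwell2001}, including the purely autoregressive case $\theta=0$. They
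satisfy (G1) and (G2).

\begin{proposition}[Exact classification]\label{prop:carma}
Let $c$ be a non-exponential covariance of the form \eqref{eq:ode}, and let
$\eta>0$. Then $c$ is universally improving if and only if
$z^2+a_1z+a_2=(z+a)(z+b)$ with real $a,b$ satisfying $\theta<a\le b$ and
\begin{equation}\tag{C}\label{cond:C}
\{(a+b)\theta-ab\}\{\theta+\eta(a+b)\}\ \ge\ \eta ab\theta .
\end{equation}
If instead $\eta=0$, and the roots are real with $\theta<a\le b$, then $c$ is
universally improving if and only if $(a+b)\theta\ge ab$.
\end{proposition}

At $\theta=a$, the left side of \eqref{cond:C} exceeds the right side by
$a^3(1+\eta)$. For each $a\le b$ and each $\eta$, there is therefore an interval
of values of $\theta$ giving non-exponential examples. The main step is the
following inequality, which holds for all designs and is proved in
Appendix~\ref{app:pos}.

\begin{lemma}[Positivity]\label{lem:pos}
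Let $0<a\le b$, $\kappa>0$ and $P=G_a*G_b$. For every configuration, the
noise-free weights of the covariance $G_a+\kappa P$ satisfy
$\ip{\alpha}{P*w}>0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:carma}]
If the roots are not real, then $c$ takes negative values, which
Theorem~\ref{thm:equal}(i) excludes. So let the roots be $-a$ and $-b$, with
$0<a\le b$. For $r\ge0$,
\[
c(r)=e^{-ar}+(a-\theta)\psi(r),\qquad \psi(r)=\frac{e^{-ar}-e^{-br}}{b-a},
\]
where $\psi(r)=re^{-ar}$ if $a=b$. From \eqref{eq:ode},
\[
\beta=(a+b)\theta-ab,\qquad c'''(0+)=ab\theta-(a+b)\beta .
\]
For $\eta>0$, it follows that \eqref{cond:C} is the same as \eqref{eq:third}.
The function $c''-\beta c$ solves the differential equation in \eqref{eq:ode}
and vanishes at zero. Computing its initial slope gives
\begin{equation}\label{eq:b0}
c''-\beta c=(a+b)(a-\theta)(b-\theta)\,\psi .
\end{equation}

Suppose that $\eta>0$ and $c$ is universally improving. The values $\theta=a$
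and $\theta=b$ give exponential covariances. If $\theta>b$, then $c(r)<0$ for
large $r$. If $a<\theta<b$, then \eqref{eq:b0} contradicts
Theorem~\ref{thm:equal}(ii). Hence $\theta<a$, and \eqref{cond:C} holds by the
same theorem.

For the converse, observe that \eqref{cond:C} with $\eta>0$ implies $\theta>0$,
as does $\beta\ge0$. So assume $0<\theta<a$. Then $c>0$, and \eqref{eq:spec}
gives
\[
c=2\theta(G_a+\kappa P),\qquad \kappa=\frac{b(a+b)(a-\theta)}{\theta}>0 .
\]
Put $\mu=\kappa+b^2-a^2>0$. We have
$L_aP=G_b=G_a-(b^2-a^2)P=c/(2\theta)-\mu P$. Since $L_aG_a=0$ away from the
origin,
\begin{equation}\label{eq:cpp}
c''=(a^2-\kappa)c+2\theta\kappa\mu P .
\end{equation}
For noise-free weights, $c*w$ vanishes on $S$. By Lemma~\ref{lem:pos},
$\Gamma=2\theta\kappa\mu\ip{\alpha}{P*w}>0$ for every configuration.

If $\eta>0$, then \eqref{eq:cpp} gives $m=\lambda c+2\theta\kappa\mu P$ with
$\lambda=a^2-\kappa+\beta/\eta$. Since $P'(0)=0$, we have
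$m'(0+)=-\lambda\theta$, so \eqref{cond:C} means that $\lambda\ge0$. Then
$\widehat m>0$, and Theorem~\ref{thm:equal}(iii) applies.

If $\eta=0$, then \eqref{eq:Li} gives
$\Lambda=\Gamma+\beta\|\boldsymbol\alpha\|_2^2$. Hence $\beta\ge0$ is
sufficient, and it is necessary by Theorem~\ref{thm:equal}(i).
\end{proof}

\subsection{Perturbations of the exponential covariance}

We next show that the examples are not confined to a parametric family. Let
$g\in C^4[0,\infty)$ satisfy $g(0)=0$ and $|g^{(j)}(r)|\le Be^{-r}$ for
$0\le j\le4$. Consider
\[
c_\varepsilon(r)=e^{-|r|}+\varepsilon g(|r|),
\]
which satisfies (G1) and (G2) for small $\varepsilon>0$. Define
\[
q=g''-g,\qquad \phi(r)=\frac{q(r)-q(0)e^{-r}}{\sinh r},\qquad
D(x,y)=\phi(x)+\phi(y)-2\phi(x+y).
\]

\begin{proposition}[Two-point criterion]\label{prop:perturb}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose $D(x,y)<0$ for some $x,y>0$. Then, for all sufficiently small
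$\varepsilon>0$, the covariance $c_\varepsilon$ is not universally improving at
any $\eta>0$.
\item Suppose that, for some $\gamma>0$,
\begin{equation}\tag{D}\label{cond:D}
D(x,y)\ge\gamma\min(1,x+y)\,e^{-2\min(x,y)}\qquad\text{for all }x,y>0 .
\end{equation}
Then there is $\varepsilon_0>0$, depending only on $B$ and $\gamma$, such that
$c_\varepsilon$ is universally improving for all $0<\varepsilon<\varepsilon_0$
and all $\eta\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:perturb}.
\end{proof}

\begin{remark}[An infinite-dimensional family]
Condition \eqref{cond:D} holds if $\phi'(r)\le-4\gamma e^{-2r}$ for all $r>0$.
Indeed, for $x\le y$ we then have
\[
D(x,y)\ge\phi(x)-\phi(x+y)\ge2\gamma e^{-2x}(1-e^{-2y})
\ge\gamma e^{-2x}\min(1,x+y).
\]
The choice $g(r)=e^{-r}-e^{-3r}$ gives $\phi(r)=16e^{-2r}$. The bound on $\phi'$
holds with $\gamma=4$ after we add to $g$ any function supported in $[1,2]$ with
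small enough $C^4$ norm. One fixed $\varepsilon$ then makes all the resulting
covariances universally improving at every noise level.
\end{remark}

\section{Example: A time series with rough and smooth components}

Suppose the latent series is a sum of independent Mat\'ern-$1/2$ and
Mat\'ern-$3/2$ processes with a common decay rate $1/\ell$. If the smoother
process carries a fraction $\xi\in[0,1]$ of the variance, then
\begin{equation}\label{eq:mix}
c(r)=\Bigl(1+\xi\frac{|r|}{\ell}\Bigr)e^{-|r|/\ell}.
\end{equation}
Proposition~3 of \citet{rahman2026} covers $\xi=0$.

\begin{corollary}[Sharp threshold]\label{cor:mix}
For every $\eta\ge0$, the covariance \eqref{eq:mix} is universally improving if
and only if
\[
\xi\le\xi^*(\eta)=\frac{2}{3+\sqrt{9-8/(1+\eta)}} .
\]
It is strongly universally improving only for $\xi=0$.
\end{corollary}

\begin{proof}
The case $\xi=0$ and the last statement follow from Theorem~\ref{thm:rigid}. For
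$\xi>0$, apply Proposition~\ref{prop:carma} with $a=b=1/\ell$ and
$\theta=(1-\xi)/\ell$. If $\eta=0$, the condition is $\xi\le1/2$. If $\eta>0$,
condition \eqref{cond:C} becomes $2\xi^2-3(1+\eta)\xi+1+\eta\ge0$. The smaller
root of this quadratic is $\xi^*(\eta)$, and the larger root exceeds one.
\end{proof}

\begin{table}[ht]
\centering
\caption{Largest variance fraction of the smooth component that is compatible
with universal improvement, to three decimal places.}
\label{tab:xi}
\begin{tabular}{@{}ccccccc@{}}
\toprule
$\eta$ & $0$ & $0.1$ & $0.25$ & $1$ & $4$ & $\infty$\\
\midrule
$\xi^*(\eta)$ & 0.500 & 0.464 & 0.434 & 0.382 & 0.350 & 0.333\\
\bottomrule
\end{tabular}
\end{table}

The threshold decreases from $1/2$ to $1/3$ as $\eta$ grows
(Table~\ref{tab:xi}). Observation noise thus makes universal improvement harder
to achieve in this family. By contrast, it relaxes the distance conditions of
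\citet{rahman2026} for the squared-exponential covariance.

Two observations are enough to see this effect. Take $\xi=1/2$ and $\ell=1$,
which is universally improving at $\eta=0$, and set $\eta=0.25$. Place the
inputs at $0$ and $1$, and let the target tend to $0$. The weights tend to
$\alpha_1\approx0.752$ and $\alpha_2\approx0.110$. Since
$c''(r)=|r|e^{-|r|}/2$,
\[
\Lambda\longrightarrow\alpha_2(1-2\alpha_1)c''(1)\approx-0.010 .
\]
Small input error therefore raises the MSE at targets close to the first input.

\section{Discussion}

We asked which covariance functions share with the exponential covariance the
property that small Gaussian input error always improves KALE. With arbitrary
unequal variances, there are no others. For any other candidate, the error on
the middle one of three nearby sites, replicated if there is observation noise,
is harmful at some target. With equal variances, the errors at the remaining
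sites can compensate for this loss. They do so for every design in an
infinite-dimensional family of covariances, all of them in dimension one.

We have not obtained a closed-form description of the whole class for equal
variances. Theorem~\ref{thm:equal}(iii) reduces the problem to the sign of
$\Gamma$ only when $m$ is strictly positive definite. Also,
Theorem~\ref{thm:equal}(ii) uses $\eta>0$, so our results do not classify
positive mixtures of exponential covariances in the noise-free setting.

Finally, the range of improving variances depends on the configuration. Our
results do not provide a single positive $\sigma_u^2$ that lowers the MSE at all
targets at once, and they treat the covariance parameters as known.

\appendix

\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

Put $u=G_a*w$, $v=P*w$ and $\mu=\kappa+b^2-a^2>0$. The function $u$ is
continuous and piecewise smooth, and $v$ is twice continuously differentiable.
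Both decay exponentially, together with their derivatives. They satisfy
\begin{equation}\label{eq:uv}
L_au=w,\qquad L_bv=u,\qquad u+\kappa v=0\ \text{ on }S,
\end{equation}
the last relation being the kriging equations. By reflection, we may assume that
some input lies to the right of $s^*$. Let $s_+$ be the nearest such input, and
let $s_-$ be the nearest input on the left, if there is one. Write
$v_\pm=v(s_\pm)$.

We first replace all the farther inputs by a boundary condition. We then show
that $v_\pm>0$ and deduce the lemma.

\paragraph{Step 1: The boundary condition.}
Let $\mathcal E(F,H)=\int_{s_+}^\infty(F'H'+a^2FH)$. The inputs cut
$(s_+,\infty)$ into intervals. On each of them $L_au=0$, and $u+\kappa v$
vanishes at the endpoints. Integration by parts therefore gives
\begin{equation}\label{eq:orth}
\mathcal E(u,u)+\kappa\,\mathcal E(u,v)=0 .
\end{equation}
Now integrate by parts in the other direction. Since $u(s_+)=-\kappa v_+$ and
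$u=L_av+(b^2-a^2)v$,
\begin{align*}
\mathcal E(u,v)&=\kappa v_+v'(s_+)+\int_{s_+}^\infty u\,L_av\\
&=\mu v_+v'(s_+)+\int_{s_+}^\infty(L_av)^2+(b^2-a^2)\mathcal E(v,v),
\end{align*}
where we used $\int_{s_+}^\infty vL_av=v_+v'(s_+)+\mathcal E(v,v)$. Combining
this with \eqref{eq:orth}, we find
\[
-\mu v_+v'(s_+)=\frac{\mathcal E(u,u)}{\kappa}+\int_{s_+}^\infty(L_av)^2
+(b^2-a^2)\mathcal E(v,v)\ \ge\ 0 .
\]
If $v_+=0$, this identity forces $L_av=0$ on $(s_+,\infty)$. Then $v$ vanishes
there, and so $v'(s_+)=0$. In all cases, and by symmetry at $s_-$, there are
finite constants $R_\pm\ge0$ such that
\begin{equation}\label{eq:robin}
v'(s_+)=-R_+v_+,\qquad v'(s_-)=R_-v_- .
\end{equation}

\paragraph{Step 2: Positivity at the nearest inputs.}
Suppose first that $s_-$ exists. Let $I=(s_-,s_+)$ and $l=s_+-s_-$, and define
\[
H_+(x)=\frac{\sinh a(x-s_-)}{\sinh al},\qquad
H_-(x)=\frac{\sinh a(s_+-x)}{\sinh al}.
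\]
Let $\widetilde H_\pm$ be the same functions with $b$ in place of $a$. Let $T$
solve $L_aT=\delta_{s^*}$ on $I$ with zero boundary values. Then $T(x)$ is a
positive multiple of $H_+(\min\{x,s^*\})H_-(\max\{x,s^*\})$.

Put $z=v_-H_-+v_+H_+$. By \eqref{eq:uv}, $u=T-\kappa z$ on $I$. Since
$L_bz=(b^2-a^2)z$,
\[
L_b(v-z)=T-\mu z\ \text{ on }I,\qquad (v-z)(s_\pm)=0 .
\]
Multiply by $\widetilde H_\pm$ and integrate over $I$. The left side becomes
$\mp(v-z)'(s_\pm)$. Using \eqref{eq:robin}, we obtain
\begin{equation}\label{eq:system}
d_+v_++d_0v_-=F_+,\qquad d_0v_++d_-v_-=F_-,
\end{equation}
where $F_\pm=\int_I\widetilde H_\pm T>0$ and
\begin{gather*}
d_\pm=R_\pm+a\coth al+\mu A_1,\qquad d_0=\mu A_2-\frac{a}{\sinh al},\\
A_1=\int_I\widetilde H_+H_+=\int_I\widetilde H_-H_-,\qquad
A_2=\int_I\widetilde H_+H_-=\int_I\widetilde H_-H_+ .
\end{gather*}

The differences $\widetilde H_+-\widetilde H_-$ and $H_+-H_-$ have the same
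sign, and their product integrates to $2(A_1-A_2)$. Thus $A_1\ge A_2>0$, which
gives $|d_0|<d_\pm$.

The ratios $\widetilde H_+/\widetilde H_-$ and $T/H_-$ are both nondecreasing on
$I$. Chebyshev's integral inequality for the measure $\widetilde H_-H_-\,dx$
therefore gives $A_1F_+\ge A_2F_-$. Solving \eqref{eq:system}, we get
\[
(d_+d_--d_0^2)\,v_+=d_-F_+-d_0F_->\mu(A_1F_+-A_2F_-)\ge0 .
\]
So $v_+>0$, and $v_->0$ by symmetry.

If $s_-$ does not exist, take $I=(-\infty,s_+)$, $H_+(x)=e^{a(x-s_+)}$,
$\widetilde H_+(x)=e^{b(x-s_+)}$ and $z=v_+H_+$, with $T$ vanishing at $s_+$ and
at $-\infty$. The same integration gives $\{R_++a+\mu/(a+b)\}v_+=F_+>0$. In both
cases, $z(s^*)>0$.

\paragraph{Step 3: Comparison with the exponential weights.}
Let $\alpha^0$ put mass $H_\pm(s^*)$ at $s_\pm$, omitting $s_-$ if it does not
exist. For each $i$, the function $G_a(\cdot-s_i)$ is bounded and is annihilated
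by $L_a$ on $I$. It is therefore determined on $I$ by its boundary values, and
$G_a(s^*-s_i)=(G_a*\alpha^0)(s_i)$. With $\nu=\alpha-\alpha^0$, it follows from
\eqref{eq:uv} that $\kappa v=-u=G_a*\nu$ on $S$. Since $G_a$ is positive
definite,
\[
\ip{\alpha}{v}=\ip{\alpha^0}{v}+\ip{\nu}{v}
=z(s^*)+\frac1\kappa\ip{\nu}{G_a*\nu}>0 .
\]
This proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:perturb}}\label{app:perturb}

Extend $g$ and $q$ evenly to $\mathbb R$. Below, $C$ denotes constants that
depend only on $B$. For a finitely supported signed measure $\nu$, put
$\|\nu\|^2=\ip{\nu}{G_1*\nu}$. Plancherel's theorem gives
$|\ip{\nu}{F}|\le\|\nu\|\,\|F\|_{H^1}$, where
$\|F\|_{H^1}^2=\int\{F^2+(F')^2\}$.

Integrating by parts twice on $[0,\infty)$ shows that
$|\widehat g(\omega)|+|\widehat q(\omega)|\le C/(1+\omega^2)$. Consequently,
\begin{equation}\label{eq:bil}
|\ip{\nu}{g*\nu'}|+|\ip{\nu}{q*\nu'}|\le C\|\nu\|\,\|\nu'\| .
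\end{equation}
Note that $c_\varepsilon''=c_\varepsilon+\varepsilon q$. We take $\varepsilon$
small enough, depending only on $B$, that $c_\varepsilon>0$,
$\beta=1+\varepsilon q(0)>0$, and the Fourier transforms of $c_\varepsilon$ and
$c_\varepsilon''$ are at least $1/(1+\omega^2)$. Then (G1) and (G2) hold, and
$m$ is strictly positive definite for every $\eta>0$.

Fix a configuration with $s^*=0$ and nearest inputs $-x<0<y$. If all inputs lie
on one side, set the missing distance to $\infty$ and $\phi(\infty)=0$.
Condition \eqref{cond:D} extends to this case by taking a limit. Put
\[
d=\min(x,y),\qquad V=\frac1{\coth x+\coth y},\qquad
W=V\min(1,x+y)\le\tfrac12 .
\]
We show that, uniformly over configurations,
\begin{equation}\label{eq:key}
\bigl|\varepsilon^{-1}\Gamma(S,0)-V D(x,y)\bigr|\le C\varepsilon We^{-2d}.
\end{equation}

\paragraph{Step 1: The main term.}
Let $\alpha$ be the noise-free weights for $c_\varepsilon$. Since
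$c_\varepsilon*w=0$ on $S$, we have $\varepsilon^{-1}\Gamma=\ip{\alpha}{q*w}$.
The noise-free weights for $e^{-|r|}$ are
\[
\alpha^0=\frac{V}{\sinh x}\,\delta_{-x}+\frac{V}{\sinh y}\,\delta_y .
\]
Each of the two weights is at most $e^{-d}$, so $\|\alpha^0\|\le Ce^{-d}$. Their
product is $V/\sinh(x+y)$.

Put $w^0=\delta_0-\alpha^0$ and $T=G_1*w^0$. The function $T$ is the Dirichlet
Green function of $L_1$ on $(-x,y)$ with pole at zero, and it vanishes outside
this interval. In particular, $T=0$ on $S$. Also $0\le T(s)\le Ve^{-|s|}$, so
$\int T\le2W$.

Because $T=0$ on $S$, the value of $\ip{\alpha^0}{q*w^0}$ is unchanged if $q(r)$
is replaced by $q(r)-q(0)e^{-|r|}$. This function vanishes at zero and equals
$\phi(|r|)\sinh|r|$ elsewhere. Hence
\[
\ip{\alpha^0}{q*w^0}=V\{\phi(x)+\phi(y)-2\phi(x+y)\}=VD(x,y).
\]

\paragraph{Step 2: Two estimates.}
For every signed measure $\nu$ supported on $S$, we claim that
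\begin{equation}\label{eq:two}
|\ip{\nu}{q*w^0}|\le Ce^{-d}\|\nu\|,\qquad
|\ip{\nu}{g*w^0}|\le CWe^{-d}\|\nu\| .
\end{equation}
On $S$, the function $q(s)$ agrees with
$q(\max\{|s|,d\})\exp(-\max\{d-|s|,0\})$, whose $H^1$ norm is at most
$Ce^{-d}$. This bounds $\ip{\nu}{q}$, and \eqref{eq:bil} bounds
$\ip{\nu}{q*\alpha^0}$. The first estimate follows.

The same argument applies to $g$. It proves the second estimate when $d\ge1$,
since then $W\ge\frac12\tanh1$. When $d<1$, we use $w^0=L_1T$ and the
distributional identity $L_1g=-q-2g'(0+)\delta_0$. They give $g*w^0=-q*T$ on
$S$. Young's inequality gives $\|q*T\|_{H^1}\le2W\|q\|_{H^1}$, which completes
the proof of \eqref{eq:two}.

\paragraph{Step 3: The remainder.}
Take $\nu=\alpha-\alpha^0$, so that $w=w^0-\nu$. On $S$ we have
$c_\varepsilon*\nu=c_\varepsilon*w^0=\varepsilon\,g*w^0$. Therefore
\[
\|\nu\|^2\le\ip{\nu}{c_\varepsilon*\nu}=\varepsilon\ip{\nu}{g*w^0},
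\]
and \eqref{eq:two} gives $\|\nu\|\le C\varepsilon We^{-d}$. Finally,
\[
\ip{\alpha}{q*w}-\ip{\alpha^0}{q*w^0}
=\ip{\nu}{q*w^0}-\ip{\alpha^0}{q*\nu}-\ip{\nu}{q*\nu}.
\]
By \eqref{eq:bil} and \eqref{eq:two}, each term on the right is at most
$C\varepsilon We^{-2d}$ in absolute value. This proves \eqref{eq:key}.

If $D(x,y)<0$, then \eqref{eq:key} gives $\Gamma(\{-x,y\},0)<0$ for small
$\varepsilon$. Part (i) follows from Theorem~\ref{thm:equal}(ii). Under
\eqref{cond:D}, it gives
$\Gamma\ge\varepsilon(\gamma-C\varepsilon)We^{-2d}>0$ for every configuration
once $\varepsilon<\gamma/C$. Part (ii) follows from
Theorem~\ref{thm:equal}(iii) when $\eta>0$, and from
$\Lambda=\Gamma+\beta\|\boldsymbol\alpha\|_2^2$ when $\eta=0$.\qed

\end{document}
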